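\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[left=2.45cm,top=2.45cm,bottom=2.45cm,right=2.45cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bfseries A zero-one law for intersections of unconditional and\\ Schatten balls with arbitrary unit balls in optimal position}
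\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $K\subset\IR^n$ be an unconditional convex body, or a symmetric convex body of self-adjoint matrices invariant under unitary conjugation, and let $L$ be any symmetric convex body. We prove that the largest proportion of $K$ covered by a volume-preserving linear image of $tL$ jumps from $o(1)$ to $1-o(1)$ at a single threshold. The threshold is the smallest mean value on $K$ of the norm of such an image of $L$. The transition window has relative width $O((\log\log n)^2/\log n)$, uniformly in $K$ and $L$, which is optimal up to the iterated logarithms. Thus the Schechtman--Schmuckenschl\"ager phenomenon holds for every classical or self-adjoint Schatten $p$-ball against every optimally positioned unit ball.
\end{abstract}

\section{Introduction}

Write $\mathbb{D}_p^n$ for the multiple of the $\ell_p^n$-ball which has volume one. Schechtman and Schmuckenschl\"ager \cite{SS91} discovered that for $1\le p\le\infty$ and $1\le q<\infty$ there is a number $t_{p,q}$ with
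\begin{equation}\label{eq:SS}
\lim_{n\to\infty}\vol_n(\mathbb{D}_p^n\cap t\,\mathbb{D}_q^n)=
\begin{cases}0&\colon t<t_{p,q}\\ 1&\colon t>t_{p,q}.\end{cases}
\end{equation}
Zero-one laws of this type have since been established for Schatten balls \cite{KPT20}, Orlicz balls \cite{KP21}, $\ell_p$-ellipsoids \cite{JP22}, mixed-norm balls \cite{JKP24} and Lorentz balls \cite{KPS25}. Sonnleitner and Th\"ale \cite{ST} treated the cube, whose threshold grows logarithmically with $n$, as well as the critical intersection of the Hermitian Schatten balls with exponents $2$ and $\infty$. They also isolated the common mechanism: a zero-one law holds as soon as the second norm, evaluated at a uniform random point of the first ball, obeys a weak law of large numbers. In their framework this law is a hypothesis, and in the examples it is checked by computations tailored to the two norms.

This leads to the question whether \eqref{eq:SS} needs any information about the second body at all. Some condition is necessary. If $L_n$ is the volume-normalized version of the cylinder $[-\sqrt3,\sqrt3]\times\sqrt n\,\mathbb{B}_2^{n-1}$, then for every $t>1$ the volume of $\mathbb{D}_2^n\cap tL_n$ tends to the standard Gaussian measure of $[-\sqrt3t,\sqrt3t]$. However, this defect disappears when the cylinder is stretched along its axis. We show that, for a large class of first bodies, a wrong position of the second body is the only obstruction.

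Let $K,L\subset\IR^n$ be symmetric (that is, origin-symmetric) convex bodies of volume one, and let $\|\cdot\|_L$ be the norm with unit ball $L$. We put
\[
\Phi_{K,L}(t):=\sup_{|\det T|=1}\vol_n(K\cap t\,TL)
\qquad\text{and}\qquad
t_{K,L}:=\min_{|\det T|=1}\int_K\|x\|_{TL}\,\dd x,
\]
where $T$ ranges over linear maps. So $\Phi_{K,L}(t)$ is the intersection volume in the maximal intersection position studied in \cite{AK18,AP22}. We abbreviate
\[
\delta_n:=\frac{(\log\log n)^2}{\log n},\qquad n\ge3 .
\]
A convex body is unconditional if it is invariant under all changes of signs of the coordinates. This includes the $\ell_p^n$-balls and ellipsoids and the Orlicz, mixed-norm and Lorentz balls mentioned above.

\begin{theorem}\label{thm:unc}
There are absolute constants $C,c>0$ with the following property. Let $n\ge 3$, let $K\subset\IR^n$ be an unconditional convex body and let $L\subset\IR^n$ be a symmetric convex body, both of volume one.
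\begin{itemize}
\item[(a)] If $C\delta_n\le\eps<1$, then
\[
\Phi_{K,L}\big((1-\eps)t_{K,L}\big)\le e^{-c\sqrt{\eps\log n}}
\qquad\text{and}\qquad
\Phi_{K,L}\big((1+\eps)t_{K,L}\big)\ge 1-e^{-c\sqrt{\eps\log n}}.
\]
\item[(b)] If $T_0$ attains the minimum defining $t_{K,L}$, then
\[
\int_K\big|\,\|x\|_{T_0L}-t_{K,L}\big|\,\dd x\le C\delta_n\,t_{K,L}.
\]
\end{itemize}
\end{theorem}

For the non-commutative counterpart let $H_N(\mathbb{F}_\beta)$, $\beta\in\{1,2,4\}$, be the real vector space of self-adjoint $N\times N$ matrices with real, complex or quaternionic entries. Its dimension is $n=\beta N(N-1)/2+N$.

\begin{theorem}\label{thm:schatten}
The conclusions of Theorem~\ref{thm:unc} also hold if $K,L\subset H_N(\mathbb{F}_\beta)$, $N\ge2$, are symmetric convex bodies of volume one and $UKU^*=K$ for all unitary matrices $U$ over $\mathbb{F}_\beta$. In particular, they hold if $K$ is a normalized self-adjoint Schatten $p$-ball, $1\le p\le\infty$.
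\end{theorem}

In both theorems $L$ is not required to share any of these symmetries of $K$. The following extension of \eqref{eq:SS} is immediate.

\begin{corollary}\label{cor}
Let $(K_j,L_j)$ be pairs as in Theorem~\ref{thm:unc} or Theorem~\ref{thm:schatten} whose dimensions tend to infinity, and let $T_j$ attain the minimum defining $t_j:=t_{K_j,L_j}$. Then
\[
\lim_{j\to\infty}\vol(K_j\cap t\,t_jT_jL_j)=\lim_{j\to\infty}\Phi_{K_j,L_j}(t\,t_j)=
\begin{cases}0&\colon 0<t<1\\ 1&\colon t>1.\end{cases}
\]
\end{corollary}

\begin{remark}
The width $\delta_n$ cannot be replaced by $o(1/\log n)$. This is shown by the pair $K=\mathbb{D}_2^n$, $L=\mathbb{D}_\infty^n$ from \cite{ST}. Let $X$ be uniform in $K$. To minimize $\IE\|TX\|_\infty$ we may take $T$ positive definite, and averaging over conjugations by signed permutations gives $\IE\|TX\|_\infty\ge\frac{\tr T}{n}\IE\|X\|_\infty\ge\IE\|X\|_\infty$. Hence $T_0=I$ is optimal. By the classical limit theorem for Gaussian maxima, including convergence of the mean, $(\|X\|_L/t_{K,L}-1)\log n$ tends to a Gumbel law; see also \cite{KPT19}. Therefore $\Phi_{K,L}((1-s/\log n)t_{K,L})$ stays bounded away from zero for each fixed $s$.
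\end{remark}

The closest earlier results for general norms concern the Gaussian measure, which corresponds to $K=\mathbb{D}_2^n$. Tikhomirov \cite{Tik18} obtained concentration on the scale $1/\log n$ for unconditional norms in the $\ell$-position. Paouris and Valettas \cite{PV18} did so for every norm in a specially constructed position; see \cite{PTV22} for lower deviations. De, Nadimpalli and Servedio \cite{DNS22} proved a Gaussian sharp threshold theorem for symmetric convex sets with small influences. The rates in \cite{Tik18,PV18} are better than ours by the iterated logarithms. On the other hand, our results allow non-Euclidean $K$, control all positions of $L$ simultaneously and identify the threshold. They are not a matter of concentration for Lipschitz functions: even the recently announced dimension-free Poincar\'e inequality \cite{BKL26} bounds the relative fluctuations of a general norm only by a constant.

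Our proof follows the principle, due to Friedgut and Kalai \cite{FK96} and Friedgut \cite{Fri98} for Boolean functions, that a coarse threshold has a low-dimensional cause. For Gaussian norms a related statement appears in \cite{DNOS24}. The argument has two parts.
\begin{itemize}
\item[1.] Conditioning a symmetric log-concave vector on an event which is not too rare can noticeably reduce the mean of a seminorm only through a subspace of small dimension. We prove this without further assumptions, using the hypercontractivity of the moment map diffusion of Klartag \cite{Kla14} and Kolesnikov \cite{Kol14}.
\item[2.] We stretch $L$ along such a subspace and iterate. Anderson's inequality shows that almost no intersection volume is lost, and a stability version of it shows that the procedure can only stall once the threshold is sharp.
\end{itemize}
The symmetries of $K$ are used to carry out the stretching in the second part. We have not been able to remove them, and leave the general case open.

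\begin{conjecture}
Corollary~\ref{cor} holds for arbitrary pairs of symmetric convex bodies of volume one.
\end{conjecture}

Section~\ref{sec:frame} proves the zero-one law under an abstract splitting property of $K$. This property is verified for unconditional bodies in Section~\ref{sec:unc} and for matrix balls in Section~\ref{sec:schatten}.

\section{A general framework}\label{sec:frame}

The letters $C,c$ denote positive absolute constants which may change from line to line. We assume that $n$ exceeds a large absolute constant, since otherwise the theorems hold after enlarging $C$. We fix $a:=10^{-3}$. The Euclidean norm is $|\cdot|$, the orthogonal projection onto a subspace $E$ is $P_E$, and $G$ is a standard Gaussian vector in $\IR^n$. For a seminorm $f$, a function $\phi$ is called $f$-Lipschitz if $|\phi(x)-\phi(y)|\le f(x-y)$ for all $x,y$.

We use the following facts about an isotropic log-concave random vector $X$ in $\IR^n$.
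\begin{itemize}
\item[(F1)] Its Poincar\'e constant is at most $C\log n$, see \cite{Kla23}.
\item[(F2)] Every seminorm satisfies $f(y)\le C|y|\,\IE f(X)$ and $\|f(X)\|_{L^p}\le Cp\,\IE f(X)$ for $p\ge1$, by Borell's lemma \cite{BGVV14}. Every norm satisfies $\IP[f(X)\le s\,\IE f(X)]\le Cs$ for $s>0$, see \cite{Lat99}.
\item[(F3)] A polynomial $q$ of degree at most three satisfies $\|q(X)\|_{L^p}\le Cp^3\|q(X)\|_{L^2}$ for $p\ge2$, see \cite{CW01}.
\end{itemize}
We also use Anderson's inequality \cite{And55}: if $Z$ is symmetric and log-concave, possibly supported on a subspace, then $f(Z+v)$ stochastically dominates $f(Z)$ for all $v\in\IR^n$ and all seminorms $f$.

\begin{definition}
A symmetric isotropic log-concave vector $X$ in $\IR^n$ \emph{splits} if
\begin{equation}\label{eq:G}
\IE f(G)\le(\log n)^2\,\IE f(X)\qquad\text{for every seminorm }f,
\end{equation}
and if for every subspace $F$ with $\dim F\le n^a$ there are an orthogonal projection $Q$ and an integrable random vector $\xi\in\ker Q$, defined jointly with $X$, such that:
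\begin{itemize}
\item[(S1)] $\dim\ker Q\le\sqrt n$, and $|Qy|\le n^{-a}|y|$ for $y\in F$;
\item[(S2)] conditionally on $\xi$, the vector $QX$ is symmetric and log-concave;
\item[(S3)] $|\IE\phi(X)-\IE\phi(QX+\xi)|\le n^{-a}\,\IE f(X)$ for every seminorm $f$ and every convex $f$-Lipschitz function $\phi$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:main}
Let $K$ be a symmetric convex body of volume one and suppose that an invertible linear image of a uniform random point of $K$ splits. Then (a) and (b) of Theorem~\ref{thm:unc} hold for every symmetric convex body $L$ of volume one.
\end{proposition}

The proof needs three lemmas. The first says that a random vector with small marginals is small in every seminorm.

\begin{lemma}\label{lem:flat}
Let $p\ge2$ and let $U$ be a random vector with $\IE|U|^2\le b^2$ and $\|\langle U,y\rangle\|_{L^p}\le\sigma|y|$ for all $y\in\IR^n$. Then every seminorm $f$ satisfies
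\[
\IE f(U)\le C\big(b\,p^{-1/2}+\sigma\big)\,\IE f(G).
\]
\end{lemma}

\begin{proof}
Assume $\IE f(G)=1$. Then $f$ is the support function of a set contained in a centred Euclidean ball of radius $C$. By Sudakov's minoration this set has a $Cp^{-1/2}$-net $\mathcal N$ of at most $e^p$ of its points. Hence
\[
f(U)\le Cp^{-1/2}|U|+\Big(\sum_{y\in\mathcal N}|\langle U,y\rangle|^p\Big)^{1/p},
\]
and it remains to take expectations.
\end{proof}

We next recall the moment map diffusion. Call a symmetric probability measure $\mu$ on $\IR^n$ \emph{regular} if it has density $e^{-\rho}$, where $\rho$ is smooth and $\nabla^2\rho$ lies between two positive multiples of the identity. Symmetric log-concave measures are approximated by regular ones by convolving with a narrow Gaussian and multiplying the density by a wide one. A regular $\mu$ is the image of a probability measure $e^{-\psi(u)}\dd u$, with $\psi$ convex, under $\nabla\psi$, see \cite{CK15}. The Hessian of $\psi$ is bounded, see \cite[Remark 3.5]{Kla14} and \cite[Corollary 2.4]{Fat19}, and by Caffarelli's regularity theory $\nabla\psi$ is a smooth diffeomorphism of $\IR^n$, see \cite{ADM99}. The positive definite matrices $\tau:=\nabla^2\psi\circ(\nabla\psi)^{-1}$ form a Stein kernel \cite[Theorem 2.3]{Fat19}. That is,
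\begin{equation}\label{eq:stein}
\int\langle x,\nabla h\rangle\,\dd\mu=\int\tr(\tau\nabla^2h)\,\dd\mu
\end{equation}
for smooth $h$ with bounded first and second derivatives.

The weighted Riemannian manifold $(\IR^n,\tau^{-1},\mu)$ is complete because $\tau$ is bounded. Its Laplacian is $\cL h=\tr(\tau\nabla^2h)-\langle x,\nabla h\rangle$, and its Bakry--\'Emery curvature is at least $1/2$ by the local computation in \cite[Theorem 4.3]{Kol14}. Consequently $e^{t\cL}$ is a symmetric Markov semigroup on $L^2(\mu)$ which multiplies linear functions by $e^{-t}$ and maps $L^2(\mu)$ contractively into $L^{1+e^t}(\mu)$, see \cite{BGL14}. Let $\Pi_k$ be the spectral projection of $-\cL$ for the interval $[0,k]$. Taking $t=\log p$ we get
\begin{equation}\label{eq:hyper}
\|h\|_{L^p(\mu)}\le p^k\|h\|_{L^2(\mu)}\qquad\text{if }h=\Pi_kh\text{ and }p\ge2.
\end{equation}
Moreover, the isoperimetric inequality of Bakry and Ledoux \cite{BL96} gives
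\begin{equation}\label{eq:cheeger}
\int|h|\,\dd\mu\le C\int\langle\tau\nabla h,\nabla h\rangle^{1/2}\,\dd\mu\qquad\text{for smooth $h$ with }\int h\,\dd\mu=0.
\end{equation}

The next lemma finds the subspace responsible for a coarse threshold. It is essential that this subspace does not depend on the seminorm.

\begin{lemma}\label{lem:subspace}
Let $X$ be symmetric, isotropic and log-concave. Let $0<\eps\le1$ and $R\ge(\log n)^4$, and let $A$ be a Borel set with $\IP[X\in A]\ge1/R$. Then there is a subspace $F$ with $\dim F\le\exp(C\eps^{-1}\log^2R)$ such that, for every seminorm $f$ and every $s\ge0$,
\[
\IE\big(e^{-\eps}f(X)-s\big)_+\le\IE\big[(f(X)-s)_+\,\big|\,X\in A\big]+CR^{-3}\,\IE f(G)+2R\max_{y\in F,\,|y|\le1}f(y).
\]
\end{lemma}

\begin{proof}
The density of $X$ can be approximated by regular densities in $L^1((1+|x|)\dd x)$. Since $f(x)\le C|x|\,\IE f(G)$, the resulting errors are $o(1)\,\IE f(G)$, uniformly in $f$ and $s$. In view of (F1) it thus suffices to treat a vector $X$ whose law $\mu$ is regular, has Poincar\'e constant $C_P\le R/2$ and satisfies $\mu(A)\ge1/(2R)$.

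Let $\nu=\mu(\,\cdot\,|A)$. By \cite{Pey18}, the Cauchy--Schwarz inequality and the Poincar\'e inequality,
\[
W_2(\mu,\nu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}\le2\sqrt{C_P/\mu(A)}\le2R .
\]
Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$ and put $v(x):=\IE[X'-X\,|\,X=x]$, so that $\|v\|_{L^2(\mu)}\le2R$. Put $w:=e^{\eps\cL}v$, the semigroup acting on each coordinate. The Markov operator $e^{\eps\cL}$ sends $x+v(x)$ to $e^{-\eps}x+w(x)$. For the convex $f$-Lipschitz function $\phi=(f-s)_+$, two applications of Jensen's inequality therefore give
\[
\IE\phi(e^{-\eps}X)-\IE f(w(X))\le\IE\phi\big(e^{-\eps}X+w(X)\big)\le\IE\phi\big(X+v(X)\big)\le\IE\phi(X').
\]
It remains to bound $\IE f(w(X))$. Choose
\[
k:=4\eps^{-1}\log R,\qquad p:=R^8,\qquad\theta:=R^{-3}p^{-k},
\]
and let $U:=(\Pi_kw)(X)$. Then $\IE|U|^2\le4R^2$ and $\|w(X)-U\|_{L^2}\le2Re^{-\eps k}=2R^{-3}$, whence
\[
\IE f(w(X)-U)\le CR^{-3}\,\IE f(G).
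\]
Let $F$ be spanned by the eigenvectors of $\IE\,U\otimes U$ with eigenvalue greater than $\theta^2$. Then $\dim F\le4R^2\theta^{-2}=4R^{8+16k}$, as required, and $\IE f(P_FU)\le2R\max_{y\in F,|y|\le1}f(y)$. Finally, $\langle P_{F^\perp}U,y\rangle$ lies in the range of $\Pi_k$ and has $L^2$-norm at most $\theta|y|$. By \eqref{eq:hyper} its $L^p$-norm is at most $R^{-3}|y|$, and Lemma~\ref{lem:flat} yields $\IE f(P_{F^\perp}U)\le CR^{-3}\,\IE f(G)$.
\end{proof}

The third lemma is the stability version of Anderson's inequality. A shift which hardly raises the mean of a seminorm hardly changes its typical values.

\begin{lemma}\label{lem:anderson}
Let $Z$ be symmetric and log-concave, let $f$ be a seminorm and let $v\in\IR^n$. With $\Delta:=\IE f(Z+v)-\IE f(Z)\ge0$ we have
\[
\IE|f(Z+v)-f(Z)|\le\Delta+C\sqrt{\Delta\,\IE f(Z)}.
\]
\end{lemma}

\begin{proof}
By approximation we may assume that the law of $Z$ is regular. Let $h$ be the convolution of $f$ with a centred Gaussian density. It is smooth, even and convex, and $\langle x,\nabla h(y)\rangle\le f(x)$ for all $x,y$. The function $m(s):=\IE h(Z+sv)$ is even and convex. Put $\Delta_h:=m(1)-m(0)$ and
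\[
\chi(x):=h(x+v/2)-h(x-v/2),\qquad M(x):=\int_{-1/2}^{1/2}\nabla^2h(x+sv)\,\dd s .
\]
Then $\chi$ is odd and $\nabla\chi=Mv$. As $M$ and $\tau$ are positive semidefinite, $\langle\tau Mv,Mv\rangle\le\tr(\tau M)\langle Mv,v\rangle$. By \eqref{eq:stein} and the convexity of $m$,
\[
\IE\tr(\tau M)(Z)=\int_{-1/2}^{1/2}\IE\langle Z,\nabla h(Z+sv)\rangle\,\dd s\le\IE f(Z),
\qquad
\IE\langle M(Z)v,v\rangle=2m'(1/2)\le4\Delta_h .
\]
Thus \eqref{eq:cheeger} and the Cauchy--Schwarz inequality give $\IE|\chi(Z)|\le C\sqrt{\Delta_h\IE f(Z)}$. By convexity $h(Z+v)-h(Z)-\chi(Z)$ is non-negative, and its mean is $\Delta_h$. Hence $\IE|h(Z+v)-h(Z)|\le\Delta_h+\IE|\chi(Z)|$. The claim follows on letting $h$ tend to $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $X$ be the splitting vector. Let $C_1\delta_n\le\eps\le1/100$ and put
\[
\eta:=e^{-c_1\sqrt{\eps\log n}},\qquad R:=\eta^{-2},\qquad J:=\lceil R^6\rceil .
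\]
We first choose $c_1$ so small that the dimension bound in Lemma~\ref{lem:subspace} is at most $n^a$, and then $C_1\ge 1$ so large that $R\ge(\log n)^4$. Note that $R=n^{o(1)}$ uniformly in $\eps$, so $n^{-a}$ is smaller than any fixed negative power of $R$ for large $n$. Note also that $1/R\le\eps\eta/\log n$. We claim that for every norm $f$,
\begin{equation}\label{eq:claim}
\IP[f(X)\le1]\ge\eta\quad\Longrightarrow\quad\IE\big(f(TX)-1-4\eps\big)_+\le\eps\eta\ \text{ for some $T$ with }|\det T|=1.
\end{equation}

\emph{Step 1: iteration.} We construct seminorms $f=f_0,f_1,\dots,f_J$ such that the numbers $m_j:=\IE f_j(X)$ and $u_j:=\IE(1+\eps-f_j(X))_+$ satisfy
\begin{equation}\label{eq:induction}
m_j\le(1+n^{-a})^jR\le2R,\qquad u_j\ge\eps\eta-4jRn^{-a}\ge\eps\eta/2 .
\end{equation}
For $j=0$ this holds, since $m_0\le C/\eta$ by (F2). Suppose that $f_j$ has been constructed. The set $A_j:=\{f_j\le1+\eps\}$ has probability at least $u_j/2\ge1/R$. Let $F_j$ be the subspace which Lemma~\ref{lem:subspace} assigns to $A_j$, let $Q_j$ and $\xi_j$ be given by the splitting property for $F_j$, and set $f_{j+1}:=f_j\circ Q_j$. By (S2), Anderson's inequality and (S3),
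\begin{align*}
m_{j+1}&\le\IE f_j(Q_jX+\xi_j)\le(1+n^{-a})m_j,\\
u_{j+1}&\ge\IE\big(1+\eps-f_j(Q_jX+\xi_j)\big)_+\ge u_j-2n^{-a}m_j .
\end{align*}
In the last step we used that $(s-f_j)_+=(f_j-s)_+-(f_j-s)$ is a difference of two convex $f_j$-Lipschitz functions. This proves \eqref{eq:induction}.

\emph{Step 2: a step at which little changes.} Since $m_0-m_J\le R$, there is $j<J$ with $m_j-m_{j+1}\le R^{-5}$. By (S3),
\[
\IE f_j(Q_jX+\xi_j)-\IE f_j(Q_jX)\le2R^{-5}.
\]
Applying Lemma~\ref{lem:anderson} conditionally on $\xi_j$, and then the Cauchy--Schwarz inequality, we obtain
\[
\IE\big|f_j(Q_jX+\xi_j)-f_j(Q_jX)\big|\le CR^{-2}.
\]
As $Q_j\xi_j=0$, the left-hand side is the mean of $|f_j-f_{j+1}|$ evaluated at $Q_jX+\xi_j$. The function $|f_j-f_{j+1}|=2\max(f_j,f_{j+1})-(f_j+f_{j+1})$ is a difference of two seminorms whose means at $X$ are at most $8R$. So (S3) gives $\IE|f_j(X)-f_{j+1}(X)|\le CR^{-2}$, and therefore
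\[
\IE\big[(f_{j+1}(X)-1-\eps)_+\,\big|\,X\in A_j\big]\le C/R .
\]
We now use the conclusion of Lemma~\ref{lem:subspace} for the set $A_j$ and the seminorm $f_{j+1}$. By \eqref{eq:G} we have $\IE f_{j+1}(G)\le R^2$. By (S1) and (F2) we have $f_{j+1}(y)=f_j(Q_jy)\le CRn^{-a}|y|$ for $y\in F_j$. Since $f_{j+1}=f\circ S$ with $S:=Q_0Q_1\cdots Q_j$, it follows that
\begin{equation}\label{eq:S}
\IE\big(e^{-\eps}f(SX)-1-\eps\big)_+\le C/R .
\end{equation}

\emph{Step 3: restoring the volume.} The rank $r$ of $I-S$ is at most $J\sqrt n$. For $S_\lambda:=(1-\lambda)S+\lambda I$, the function $\lambda\mapsto\det S_\lambda$ is a polynomial of degree at most $r$ with value $1$ at $\lambda=1$. By the extremal property of Chebyshev polynomials, its value at $1$ is at most $(4R^2)^r$ times its maximal modulus on $[0,R^{-2}]$. So there is $\lambda\in[0,R^{-2}]$ with
\[
|\det S_\lambda|^{1/n}\ge(4R^2)^{-r/n}\ge e^{-\eps}.
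\]
Let $T:=|\det S_\lambda|^{-1/n}S_\lambda$. Then $f(TX)\le e^\eps(f(SX)+R^{-2}f(X))$. As $m_0\le R$ and $e^{2\eps}(1+\eps)\le1+4\eps$, we deduce from \eqref{eq:S} that $\IE(f(TX)-1-4\eps)_+\le C/R\le\eps\eta$. This proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} Statement \eqref{eq:claim} is invariant under invertible linear changes of variables, so it holds for $X$ uniform in $K$. Its conclusion implies $\IE f(TX)\le1+5\eps$ and $\IP[f(TX)>1+5\eps]\le\eta$. Write $\Phi=\Phi_{K,L}$ and $t=t_{K,L}$. Taking for $f$ the norm of a volume-preserving image of $sL$, we see that
\[
\Phi(s)>\eta\quad\Longrightarrow\quad t\le(1+5\eps)s\quad\text{and}\quad\Phi\big((1+5\eps)s\big)\ge1-\eta .
\]
The first conclusion forces $\Phi((1-5\eps)t)\le\eta$. Markov's inequality in the position $T_0$ gives $\Phi((1+\eps)t)\ge\eps/2>\eta$, so the second conclusion yields $\Phi((1+7\eps)t)\ge1-\eta$. Replacing $\eps$ by $\eps/100$ proves (a). Since $\|X\|_{T_0L}$ has mean $t$, part (b) follows from
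\[
\IE\big|\,\|X\|_{T_0L}-t\big|=2\,\IE\big(t-\|X\|_{T_0L}\big)_+\le2t\int_0^1\Phi\big((1-\eps)t\big)\,\dd\eps\le Ct\Big(\delta_n+\frac1{\log n}\Big).\qedhere
\]
\end{proof}

To verify (S3) we will replace a marginal of $X$ by an independent Gaussian vector. The following interpolation lemma, in the spirit of Stein's method, says when this is possible.

\begin{lemma}\label{lem:rotate}
Let $X$ be isotropic and log-concave and satisfy \eqref{eq:G}. Let $E$ be a subspace with $\dim E\le n^a$ and let $g$ be a standard Gaussian vector in $E$ independent of $X$. Suppose that there are random vectors $V,W$ with the following properties.
\begin{itemize}
\item[(i)] $V$ is a polynomial map of $(X,g)$ of degree at most three, $\IE|V|^2\le n^{2a}$, and $\IE\langle V,y\rangle^2\le n^{-1/6}|y|^2$ for all $y$.
\item[(ii)] $\IE h(W)\le n^{-2a}\,\IE h(X)$ for every seminorm $h$.
\item[(iii)] For every smooth convex function $\Psi(x,u)$ on $\IR^n\times E$ with bounded gradient,
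\[
\IE\big[\langle X,g\rangle\Psi(X,g)\big]\ge\IE\big\langle g+V+W,\nabla_x\Psi(X,g)\big\rangle .
\]
\end{itemize}
Then, for every seminorm $f$ and every convex $f$-Lipschitz function $\phi$,
\[
|\IE\phi(X)-\IE\phi(X-P_EX+g)|\le Cn^{-3a/2}\,\IE f(X).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat} with $p=n^{8a}$, by (F3) for the vector $(X,g)$ and by \eqref{eq:G}, every seminorm $h$ satisfies
\[
\IE h(V)\le C\big(n^{-3a}+n^{24a-1/12}\big)(\log n)^2\,\IE h(X)\le n^{-2a}\,\IE h(X).
\]
We may assume that $\phi$ is smooth. For $0\le\theta\le\pi/2$ put
\[
B_\theta:=I-(1-\cos\theta)P_E,\qquad\Psi_\pm(x,u):=\phi(B_\theta x\pm u\sin\theta),\qquad h:=f\circ B_\theta ,
\]
and let $D_\pm:=\IE\langle g,\nabla_x\Psi_\pm(X,g)\rangle-\IE[\langle X,g\rangle\Psi_\pm(X,g)]$. The functions $\Psi_\pm$ are $h$-Lipschitz in $x$, so (iii) gives $D_\pm\le\IE h(V)+\IE h(W)$. Replacing $g$ by $-g$ shows that $D_-=-D_+$. By (F2), $\IE h(X)\le\IE f(X)+\IE f(P_EX)\le Cn^{a/2}\,\IE f(X)$. Hence $|D_+|\le Cn^{-3a/2}\,\IE f(X)$. On the other hand, Gaussian integration by parts gives
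\[
D_+=\IE\big\langle g\cos\theta-P_EX\sin\theta,\ \nabla\phi(B_\theta X+g\sin\theta)\big\rangle=\frac{\dd}{\dd\theta}\,\IE\phi(B_\theta X+g\sin\theta).
\]
Integration over $\theta$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:unc}}\label{sec:unc}

A diagonal map turns a uniform random point of $K$ into an isotropic unconditional log-concave vector $X$. By Proposition~\ref{prop:main} it suffices to show that $X$ splits.

Let $\sigma$ be uniform on $\{-1,1\}^n$. The contraction principle gives $\IE f(G)\le C\sqrt{\log n}\,\IE f(\sigma)$. Together with Jensen's inequality and $\IE|X_i|\ge c$, it also gives $\IE f(\sigma)\le C\,\IE f(X)$. This proves \eqref{eq:G}.

Now let $\dim F\le n^a$. We cover $F$, up to a small error, by a few coordinates and a subspace almost orthogonal to every coordinate vector. Put $\gamma:=n^{-1/10}$ and
\[
\mathcal I:=\{i\colon|P_Fe_i|>\gamma^2\},\qquad\text{so that}\quad\#\mathcal I\le n^a\gamma^{-4}.
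\]
Let $P'$ be the projection onto the coordinates outside $\mathcal I$, and put $B:=P'P_F$. Let $E$ be spanned by the eigenvectors of $BB^{\mathsf T}$ with eigenvalue greater than $\gamma^2$. Then $E$ lies in the range of $P'$, $\dim E\le n^a$, and $P_E\le\gamma^{-2}BB^{\mathsf T}$ as quadratic forms. Therefore
\begin{equation}\label{eq:spread}
|P_Ee_i|\le\gamma\qquad\text{for all }i .
\end{equation}
The orthogonal projection $Q:=P'-P_E$ satisfies $\|QP_F\|_\op=\|(I-P_E)B\|_\op\le\gamma$ and $\dim\ker Q\le n^{a+2/5}+n^a$. So (S1) holds. Let $g$ be an independent standard Gaussian vector in $E$ and put $\xi:=(I-P')X+g$. Conditioning on $\xi$ amounts to conditioning on $g$ and on $(X_i)_{i\in\mathcal I}$. This leaves $P'X$ unconditional and log-concave, which gives (S2).

Since $QX+\xi=X-P_EX+g$, property (S3) follows once we check the assumptions of Lemma~\ref{lem:rotate}. We take
\[
V:=\big((X_i^2-1)g_i\big)_{i\le n},\qquad W:=\big(-|X_ig_i|\,X_i\big)_{i\le n}.
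\]
By \eqref{eq:spread} we have $\IE g_i^2\le\gamma^2$, and $\sum_i\IE g_i^2\le n^a$. Thus $\IE|V|^2\le Cn^a$. Conditionally on $g$ the variable $\langle V,y\rangle$ is centred, and (F1) yields
\[
\IE\langle V,y\rangle^2\le C\log n\sum_iy_i^2\,\IE g_i^2\le Cn^{-1/5}(\log n)|y|^2 .
\]
This is (i). The contraction principle, applied conditionally on $g$ and $(|X_i|)_{i\le n}$, and (F2) give
\[
\IE h(W)\le\IE\big[\max_i|X_ig_i|\,h(X)\big]\le C\Big(\sum_i\IE X_i^4g_i^4\Big)^{1/4}\IE h(X)\le C(\gamma^2n^a)^{1/4}\,\IE h(X),
\]
which implies (ii).

For (iii) we flip signs at the rates $r_i:=\frac12(|X_ig_i|-X_ig_i)\ge0$, a device borrowed from the Zig-Zag process \cite{BFR19}. Let $X^{(i)}$ be $X$ with the sign of the $i$th coordinate reversed. This reversal preserves the law of $(X,g)$ and turns $r_i$ into $r_i+X_ig_i$. By the convexity of $\Psi$,
\[
\IE\big[X_ig_i\Psi(X,g)\big]=\IE\big[r_i\big(\Psi(X^{(i)},g)-\Psi(X,g)\big)\big]\ge\IE\big[-2r_iX_i\,\partial_{x_i}\Psi(X,g)\big].
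\]
As $-2r_iX_i=g_i+V_i+W_i$, summation over $i$ proves (iii). Hence $X$ splits. \qed

\section{Proof of Theorem \ref{thm:schatten}}\label{sec:schatten}

We equip matrices with the scalar product $\operatorname{Re}\tr(xy^*)$ and write $H_N(\mathbb{F}_\beta)=H_0\oplus\IR e$, where $H_0$ consists of the traceless matrices and $e=N^{-1/2}I$. The unitary group and its Lie algebra act irreducibly on $H_0$ and trivially on $\IR e$. By Schur's lemma, rescaling the two summands turns a uniform random point of $K$ into a vector $X=X_0+ze$ which is isotropic, log-concave, symmetric and invariant under conjugation. We show that $X$ splits. Recall that $N$ is of order $\sqrt n$.

\emph{Step 1: comparison along orbits.} We may write $X_0=U\Lambda U^*$, where $\Lambda$ is the diagonal matrix of the decreasingly ordered eigenvalues and $U$ is Haar distributed and independent of $(\Lambda,z)$. Put $\bar\Lambda:=\IE\Lambda$ and $G_0:=P_{H_0}G$. Eldan and Lehec \cite{EL14} proved that the mean of any norm of an isotropic log-concave vector in $\IR^n$ is at most $C\kappa_n\sqrt{\log n}$ times its Gaussian mean. Here $\kappa_n$ is the supremum of $\|\IE\langle Y,\theta\rangle Y\otimes Y\|_{\mathrm{HS}}$ over all such vectors $Y$ and all unit vectors $\theta$. Applying (F1) to quadratic forms gives $\kappa_n\le C\sqrt{\log n}$. Since $\IE\|G_0\|_\op\le C\sqrt N$, we get
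\begin{equation}\label{eq:op}
\|\bar\Lambda\|_\op\le\IE\|X_0\|_\op\le C\sqrt N\log n .
\end{equation}
Each ordered eigenvalue is a $1$-Lipschitz function of $X$. So (F1) and the exponential concentration it implies give
\begin{equation}\label{eq:rigid}
\IE|\Lambda-\bar\Lambda|^2\le CN\log n,\qquad\IE\|\Lambda-\bar\Lambda\|_\op\le C(\log n)^{3/2}.
\end{equation}
As $\IE|\Lambda|^2=n-1$, the trace norm $b$ of $\bar\Lambda$ satisfies $b\ge|\bar\Lambda|^2/\|\bar\Lambda\|_\op\ge cN^{3/2}/\log n$.

The sum of the $k$ largest entries of $\bar\Lambda$ is concave in $k$, vanishes at $k=0$ and $k=N$, and has maximum $b/2$. It is therefore at least $\frac b{2N}\min(k,N-k)$. For a traceless real diagonal matrix $B$, the corresponding sum is at most $\|B\|_\op\min(k,N-k)$. Hence $B$ is majorized by $2Nb^{-1}\|B\|_\op\bar\Lambda$, and so it is a convex combination of permutations of this matrix. For a seminorm $f$, the map $B\mapsto\IE f(UBU^*)$ is a permutation invariant seminorm. By Jensen's inequality and (F2), its value at $\bar\Lambda$ is at most $\IE f(X_0)\le C\,\IE f(X)$. We conclude that
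\begin{equation}\label{eq:orbit}
\IE f(UBU^*)\le CN^{-1/2}(\log n)\,\|B\|_\op\,\IE f(X).
\end{equation}
Taking for $B$ the eigenvalue matrix of $G_0$, and using (F2) in the direction $e$, proves \eqref{eq:G}.

\emph{Step 2: separating the trace.} Let $\Lambda'$ be an independent copy of $\Lambda$ and put $X':=U\Lambda'U^*+ze$. The two summands of $X'$ are independent and have the laws of $X_0$ and $ze$. Thus $X'$ has all the properties of $X$ listed at the start of this section; in particular it satisfies \eqref{eq:G}. By \eqref{eq:rigid} and \eqref{eq:orbit},
\begin{equation}\label{eq:trace}
\IE f(X-X')\le CN^{-1/2}(\log n)^{3}\,\IE f(X).
\end{equation}
Given $F$ with $\dim F\le n^a$, put $E:=P_{H_0}F$ and $Q:=P_{H_0}-P_E$. Let $\xi:=z'e+g$, where $z'$ has the law of $z$, the vector $g$ is standard Gaussian in $E$, and $X,z',g$ are independent. Then (S1) and (S2) hold. Moreover, $QX+\xi$ has the law of $X'-P_EX'+g$ with $g$ independent of $X'$. In view of \eqref{eq:trace}, property (S3) follows once Lemma~\ref{lem:rotate} is shown to apply to $X'$. To simplify notation we write $X$ for $X'$ from now on.

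\emph{Step 3: integration by parts on orbits.} Let $(A_k)$ be an orthonormal basis of the skew-adjoint matrices, and let $D_kx:=A_kx-xA_k$. Each $D_k$ is an antisymmetric operator with $D_ke=0$. By Schur's lemma, $-\sum_kD_k^2=\omega P_{H_0}$ for some number $\omega$. Evaluating $\sum_k|D_kx|^2$ at a traceless diagonal $x$, and keeping only the contribution of the real antisymmetric matrices, gives $\omega|x|^2\ge\sum_{i<j}(x_{ii}-x_{jj})^2=N|x|^2$. So $\omega\ge N$. Define the positive semidefinite operators
\[
\Gamma_x:=\omega^{-1}\sum_kD_kx\otimes D_kx .
\]
Since $|Ax-xA|\le2\|x\|_\op|A|$, they satisfy
\begin{equation}\label{eq:Gamma}
\|\Gamma_x\|_\op\le4\|x\|_\op^2/N,\qquad\tr\Gamma_x\le|x|^2,\qquad\Gamma_X=\Gamma_{X_0},\qquad\IE\Gamma_X=P_{H_0}.
\end{equation}
The flow $x\mapsto e^{sD_k}x$ preserves the law of $X$. Differentiating the mean of $\langle D_kX,g\rangle\Psi(X,g)$ along this flow and summing over $k$, we obtain
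\[
\IE\big[\langle X,g\rangle\Psi(X,g)\big]=\IE\big\langle\Gamma_Xg,\nabla_x\Psi(X,g)\big\rangle .
\]
Thus (ii) and (iii) of Lemma~\ref{lem:rotate} hold with $V:=\Gamma_Xg-g$ and $W:=0$.

It remains to check (i). The map $V$ is a polynomial of degree at most three, and $\IE|V|^2\le Cn^a(\log n)^4$ by \eqref{eq:Gamma}, \eqref{eq:op} and (F2). For fixed $g$ and $y$, the variable $\langle V,y\rangle$ is the centred version of the quadratic form $\langle MX,X\rangle$, where $M:=\omega^{-1}\sum_kD_kg\otimes D_ky$. By \eqref{eq:Gamma},
\[
\|M\|_{\mathrm{HS}}^2\le\|\Gamma_g\|_\op\tr\Gamma_y\le4|g|^2|y|^2/N .
\]
Now (F1) gives $\IE\langle V,y\rangle^2\le Cn^aN^{-1}(\log n)|y|^2\le n^{-1/6}|y|^2$. Hence (S3) holds, the original vector splits, and Proposition~\ref{prop:main} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ADM99} S.~Alesker, S.~Dar, and V.~Milman. A remarkable measure preserving diffeomorphism between two convex bodies in $\IR^n$. {\em Geom. Dedicata}, 74:201--212, 1999.

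\bibitem{And55} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem{AK18} S.~Artstein-Avidan and D.~Katzin. Isotropic measures and maximizing ellipsoids: between John and Loewner. {\em Proc. Amer. Math. Soc.}, 146:5379--5390, 2018.

\bibitem{AP22} S.~Artstein-Avidan and E.~Putterman. Some new positions of maximal volume of convex bodies. {\em La Matematica}, 1:765--808, 2022.

\bibitem{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BL96} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. {\em Invent. Math.}, 123:259--281, 1996.

\bibitem{BFR19} J.~Bierkens, P.~Fearnhead, and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. {\em Ann. Statist.}, 47:1288--1320, 2019.

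\bibitem{BKL26} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem{BGVV14} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. {\em Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\IR^n$. {\em Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{CK15} D.~Cordero-Erausquin and B.~Klartag. Moment measures. {\em J. Funct. Anal.}, 268:3834--3866, 2015.

\bibitem{DNOS24} A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem{DNS22} A.~De, S.~Nadimpalli, and R.~A. Servedio. Convex influences. arXiv:2109.03107, 2021.

\bibitem{EL14} R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, pages 107--122. Springer, 2014.

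\bibitem{Fat19} M.~Fathi. Stein kernels and moment maps. {\em Ann. Probab.}, 47:2172--2185, 2019.

\bibitem{Fri98} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. {\em Combinatorica}, 18:27--35, 1998.

\bibitem{FK96} E.~Friedgut and G.~Kalai. Every monotone graph property has a sharp threshold. {\em Proc. Amer. Math. Soc.}, 124:2993--3002, 1996.

\bibitem{JKP24} M.~Juhos, Z.~Kabluchko, and J.~Prochno. Limit theorems for mixed-norm sequence spaces with applications to volume distribution. {\em Electron. J. Probab.}, 29:1--44, 2024.

\bibitem{JP22} M.~Juhos and J.~Prochno. Spectral flatness and the volume of intersections of $p$-ellipsoids. {\em J. Complexity}, 70:101617, 2022.

\bibitem{KP21} Z.~Kabluchko and J.~Prochno. The maximum entropy principle and volumetric properties of Orlicz balls. {\em J. Math. Anal. Appl.}, 495:124687, 2021.

\bibitem{KPS25} Z.~Kabluchko, J.~Prochno, and M.~Sonnleitner. A probabilistic approach to Lorentz balls. {\em J. Funct. Anal.}, 288:110682, 2025.

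\bibitem{KPT19} Z.~Kabluchko, J.~Prochno, and C.~Th\"ale. High-dimensional limit theorems for random vectors in $\ell_p^n$-balls. {\em Commun. Contemp. Math.}, 21:1750092, 2019.

\bibitem{KPT20} Z.~Kabluchko, J.~Prochno, and C.~Th\"ale. Intersection of unit balls in classical matrix ensembles. {\em Israel J. Math.}, 239:129--172, 2020.

\bibitem{Kla14} B.~Klartag. Logarithmically-concave moment measures I. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, pages 231--260. Springer, 2014.

\bibitem{Kla23} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. {\em Ars Inven. Anal.}, Paper No.~4, 2023.

\bibitem{Kol14} A.~V. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. {\em Discrete Contin. Dyn. Syst.}, 34:1511--1532, 2014.

\bibitem{Lat99} R.~Lata{\l}a. On the equivalence between geometric and arithmetic means for log-concave measures. In {\em Convex Geometric Analysis}, MSRI Publ. 34, pages 123--127. Cambridge University Press, 1999.

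\bibitem{PTV22} G.~Paouris, K.~Tikhomirov, and P.~Valettas. Hypercontractivity and lower deviation estimates in normed spaces. {\em Ann. Probab.}, 50:688--734, 2022.

\bibitem{PV18} G.~Paouris and P.~Valettas. Dichotomies, structure, and concentration in normed spaces. {\em Adv. Math.}, 332:438--464, 2018.

\bibitem{Pey18} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. {\em ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018.

\bibitem{SS91} G.~Schechtman and M.~Schmuckenschl\"ager. Another remark on the volume of the intersection of two $L_p^n$ balls. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1469, pages 174--178. Springer, 1991.

\bibitem{ST} M.~Sonnleitner and C.~Th\"ale. A note on critical intersections of classical and Schatten $p$-balls. arXiv:2308.10635, 2023.

\bibitem{Tik18} K.~Tikhomirov. Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases. {\em J. Funct. Anal.}, 274:121--151, 2018.

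\end{thebibliography}

\end{document}
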